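# A Short Proof of the Stability of Diffusion Adaptive Filters Under a Cooperative Information Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xie and Guo proved that the diffusion normalized least mean squares filter is $L_p$-exponentially stable for small step-sizes, provided that the undirected network is connected with self-loops and the regressors satisfy a cooperative information condition. No independence or stationarity is required. In this paper, we give a short, self-contained proof of their theorem under the same two conditions. It consists of one compactness lemma and one weighted expectation estimate, and it works for all step-sizes in $(0,2)$. A separate short calculation gives an explicit decay rate, at least as fast as the original one. Their basic tracking error bound follows under the same moment assumptions.**

***Index Terms*—Cooperative information condition, diffusion strategies, exponential stability, least mean squares, random matrix products.**

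## I. Introduction

In a diffusion adaptive filter, every sensor alternates between averaging its neighbors' estimates and correcting the result with its own measurement [1], [2]. The estimation error is then governed by a product of asymmetric random matrices. When the regressors come from a feedback loop, these matrices are in general neither independent nor stationary, and their product is the main object to be understood.

For a single sensor, Guo [3] controlled such products through a condition on conditional expectations of the regressors. Chen *et al.* [4] studied diffusion networks under a more restrictive condition. Xie and Guo [5] then established stability of the diffusion normalized least mean squares (NLMS) filter under the network version of Guo's condition, and treated consensus filters in [6]. Among later works, Gan *et al.* [7] analyzed diffusion least squares with forgetting under a blockwise form of the condition. Gan *et al.* [8] analyzed a consensus filter with compressed communication under a uniform lower bound on the conditional information.

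The original proof of the stability theorem [5, Th. 4.1] is the simplest one that we know of. It writes the transition matrix as $I-A_k$ and proves $A_k^TA_k\le(1-\varepsilon)(A_k+A_k^T)$ for small step-sizes. It then extends the theory of [3] to such matrices, and transfers the information condition to $A_k+A_k^T$ through the eigenvectors of the graph Laplacian. This takes nine lemmas and an appendix.

In this paper, we will keep the averaging and adaptation factors separate. Neither factor increases the Euclidean norm. Hence a vector that loses no norm over a time window is a consensus vector that no sensor can see in that window. Compactness turns this observation into an inequality with an arbitrarily small additive error. The key point is that the information condition, being an exponential bound, absorbs this error. Thus the proof needs no estimate of cross terms, no spectral analysis of the graph, and no small step-size.

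The individual devices are known. The equality-case argument is standard for paracontractions [9], including in distributed algorithms [10]. Summing a finite-step Lyapunov function over a window appears in [11]. Stochastic finite-step Lyapunov functions are studied in [12], where exponential stability is derived from a constant contraction factor. Exponential weighting is the usual supermartingale device, and the reduction to a scalar sequence goes back to [3]. Our contribution is the way these devices are combined. No result from these papers is used in the proofs.

Sections II and III set up the algorithms and the definitions. Section IV states the results and Section V proves them. Section VI gives two examples, and Section VII concludes.

## II. Problem Formulation

Sensor $i\in\{1,\dots,n\}$ observes a regressor $\varphi_k^i\in\mathbb R^m$ and the scalar

$$y_k^i=(\varphi_k^i)^T\theta_k+v_k^i,\qquad k\ge0,$$

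where $\theta_k$ is the unknown parameter and $v_k^i$ is noise. The network is described by a symmetric matrix $\mathcal A=(a_{il})$ with nonnegative entries and unit row sums. Its graph has an edge between $i$ and $l$ exactly when $a_{il}>0$.

With step-sizes $\mu_i>0$, the combine-then-adapt (CTA) filter is

$$\hat\beta_k^i=\sum_l a_{il}\hat\theta_k^l,\qquad 
\hat\theta_{k+1}^i=\hat\beta_k^i+\mu_i\frac{\varphi_k^i}{1+\|\varphi_k^i\|^2}\big[y_k^i-(\varphi_k^i)^T\hat\beta_k^i\big].$$

The adapt-then-combine (ATC) filter performs the two operations in the opposite order. We write

$$F_k^i=\frac{\varphi_k^i(\varphi_k^i)^T}{1+\|\varphi_k^i\|^2},\qquad F_k=\operatorname{diag}\{F_k^1,\dots,F_k^n\},\qquad \Lambda=\operatorname{diag}\{\mu_1I_m,\dots,\mu_nI_m\},$$

$$P=\mathcal A\otimes I_m,\qquad Q_k=I-\Lambda F_k,\qquad \kappa=\min_i\mu_i(2-\mu_i).$$

Note that $0\le F_k^i\le I_m$.

Let $\widetilde\Theta_k$, $V_k$ and $\Delta\Theta_{k+1}$ stack, over the $n$ sensors, the errors $\hat\theta_k^i-\theta_k$, the noises $v_k^i$ and the increment $\theta_{k+1}-\theta_k$. Let $L_k$ be block diagonal with blocks $\varphi_k^i/(1+\|\varphi_k^i\|^2)$. The CTA error satisfies

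$$\widetilde\Theta_{k+1}=T_k\widetilde\Theta_k+w_k,\qquad T_k=Q_kP,\qquad w_k=\Lambda L_kV_k-\Delta\Theta_{k+1}.\tag{1}$$

With $\mathscr L=I-P$, we have $T_k=I-[\Lambda F_k+\mathscr L-\Lambda F_k\mathscr L]$, which is the matrix in [5, Th. 4.1]. The ATC error satisfies the same recursion with $PQ_k$ in place of $T_k$ and $P\Lambda L_kV_k-\Delta\Theta_{k+1}$ in place of $w_k$. (The ATC equation printed in [5, (8)] agrees with this one when the step-sizes are equal.)

## III. Some Definitions

We use $\|\cdot\|$ for the Euclidean norm and its operator norm, and set $\|X\|_{L_p}=(\mathbb E\|X\|^p)^{1/p}$ and $a^+=\max\{a,0\}$. A vector $x=\operatorname{col}\{x^1,\dots,x^n\}\in\mathbb R^{mn}$ is a *consensus vector* if all its blocks are equal. Put

$$\Psi(t,s)=T_tT_{t-1}\cdots T_{s+1}\quad(t>s),\qquad \Psi(s,s)=I.$$

*Definition 3.1 ([3]):* The sequence $\{T_k\}$ is *$L_p$-exponentially stable* if there are $C>0$ and $\rho\in(0,1)$ such that $\|\Psi(t,s)\|_{L_p}\le C\rho^{t-s}$ for all $t\ge s\ge0$.

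*Definition 3.2 ([3]):* A random sequence $\lambda_k\in[0,1]$ belongs to $S^0(\lambda)$ if, for some $M>0$,

$$\mathbb E\prod_{k=s+1}^t(1-\lambda_k)\le M\lambda^{t-s}\qquad\text{for all }t>s\ge0.\tag{2}$$

## IV. Main Results

The following two conditions are those of [5]. Here $\{\mathcal F_k\}$ is any filtration to which the regressors are adapted, for instance the one used in [5].

*Condition 4.1 (Network Topology):* The graph of $\mathcal A$ is connected, and $a_{ii}>0$ for every $i$.

*Condition 4.2 (Cooperative Information Condition):* For some integer $h\ge1$ and some $\lambda\in(0,1)$, we have $\{\lambda_k\}\in S^0(\lambda)$, where

$$\lambda_k=\lambda_{\min}\big(\mathbb E[S_k\mid\mathcal F_k]\big),\qquad S_k=\frac1{n(h+1)}\sum_{i=1}^n\sum_{j=k+1}^{k+h}F_j^i .$$

**Theorem 4.1:** *Suppose that Conditions 4.1 and 4.2 hold and that every $\mu_i\in(0,2)$. Then $\{T_k\}$ is $L_p$-exponentially stable for every $p\ge1$. More precisely, there is $\delta\in(0,1]$, depending only on $\mathcal A,\Lambda,m,h,\lambda$, such that for all $p\ge1$ and $t\ge s\ge0$,*

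$$\|\Psi(t,s)\|_{L_p}\le\sqrt{mn(M+1)/\lambda}\;\,r^{(t-s)/(2p)},\qquad r=\lambda^{\delta/(4h(h+1))},\tag{3}$$

*where $M$ is the constant in (2). The ATC sequence $\{PQ_k\}$ is also $L_p$-exponentially stable for every $p\ge1$.*

*Remark 4.1:* The statement in [5, Th. 4.1] is that stability holds for $0<\Lambda\le\mu^*I$, with some $\mu^*\in(0,1)$. Theorem 4.1 shows that every such $\mu^*$ will do. Example 6.1 shows that the upper limit $2$ cannot be included or raised.

The next theorem identifies the constant. It is not needed for Theorem 4.1.

**Theorem 4.2:** *Under the assumptions of Theorem 4.1, the number $g=1-\|\mathcal A-\frac1n\mathbf 1\mathbf 1^T\|^2$ is positive, and (3) holds with $\delta=g\kappa/(16h)$.*

*Remark 4.2:* Suppose that all $\mu_i\le1$, so that $\kappa\ge\mu_{\min}=\min_i\mu_i$. Then (3) has a prefactor independent of the step-sizes, and its decay factor per step is $\lambda^a$ with

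$$a\ge \frac{g\mu_{\min}}{128\,p\,h^2(h+1)}.$$

For comparison, let $n\ge2$ and let $0=l_1<l_2\le\dots\le l_n$ be the eigenvalues of $I_n-\mathcal A$. The exponent given by [5, Lemmas 5.7 and 5.10] is

$$\frac{\varepsilon_0\,l_2\,\mu_{\min}}{8(2+l_2)(h+1)[1+4(1-\varepsilon_0)h]^3\max\{p,2\}},$$

where $0<\varepsilon_0<1/2$ and $4\varepsilon_0\le2-l_n$. Since $g\ge l_2(2-l_n)$, this is at most $g\mu_{\min}/(512\,p\,h^3(h+1))$. Thus no speed of decay is lost.

We also recover the tracking bound of [5, Th. 4.2].

**Corollary 4.1:** *Under the assumptions of Theorem 4.1, put $\xi_k=\|V_k\|+\|\Delta\Theta_{k+1}\|$. Suppose that, for some $p\ge1$ and $\beta>1$,*

$$\|\widetilde\Theta_0\|_{L_p}<\infty,\qquad \sigma=\sup_k\|\xi_k\log^\beta(e+\xi_k)\|_{L_p}<\infty.$$

*Then, for both filters, $\sup_k\|\widetilde\Theta_k\|_{L_p}<\infty$ and*

$$\limsup_{k\to\infty}\|\widetilde\Theta_k\|_{L_p}\le c\,\sigma\log(e+\sigma^{-1}).$$

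*Here $c$ does not depend on $\sigma$, and the right-hand side is read as $0$ when $\sigma=0$.*

## V. Proofs of the Main Theorems

### A. Proof of Theorem 4.1

We begin with one inequality for each factor of $T_k$. Since $\mathcal A$ is doubly stochastic, convexity gives

$$\|Px\|^2=\sum_i\Big\|\sum_la_{il}x^l\Big\|^2\le\sum_{i,l}a_{il}\|x^l\|^2=\|x\|^2.\tag{4}$$

By strict convexity, equality forces the blocks $x^l$ with $a_{il}>0$ to coincide, for each $i$. By Condition 4.1, $x$ is then a consensus vector, and so $Px=x$.

Since $(F_k^i)^2\le F_k^i$, we have $(I-\mu_iF_k^i)^2\le I-\mu_i(2-\mu_i)F_k^i$. Therefore

$$\|Q_kx\|^2\le\|x\|^2-\kappa\,x^TF_kx,\qquad \kappa>0.\tag{5}$$

In particular, $\|\Psi(t,s)\|\le1$.

**Lemma 5.1:** *For each $\varepsilon>0$ there is a deterministic $\delta\in(0,1]$, depending only on $\varepsilon,\mathcal A,\Lambda,m,h$, such that for all $k$, all $x$ and all values of the regressors,*

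$$\|x\|^2-\|\Psi(k+h,k)x\|^2\ge\delta\big[x^T(I_n\otimes S_k)x-\varepsilon\|x\|^2\big].\tag{6}$$

*Proof:* By homogeneity, take $\|x\|=1$. Let $D$ be the left-hand side of (6), and let $q=x^T(I_n\otimes S_k)x$. Regard both as continuous functions of $x$ and of the $nh$ matrices $F_j^i$ in the window. Let each $F_j^i$ range over all symmetric matrices between $0$ and $I_m$. This domain is compact, and neither it nor the two functions depend on $k$. Inequality (5) holds throughout the domain, so $D\ge0$ there. Also $q\le1$.

Suppose that $D=0$. Then each of the $2h$ factors preserves the norm of the vector on which it acts. By (4), $x=\mathbf 1\otimes z$ for some $z$, and $Px=x$. By (5), $F_{k+1}x=0$, so $Q_{k+1}x=x$. Repeating the argument gives $F_jx=0$ for every $j$ in the window. Hence $S_kz=0$ and $q=0$.

It follows that $D$ is positive on the compact set $\{q\ge\varepsilon\}$. Thus $D\ge\delta\ge\delta(q-\varepsilon)$ on that set, for some $\delta\in(0,1]$. Outside that set, the right-hand side of (6) is negative. ∎

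*Proof of Theorem 4.1:* Take

$$\varepsilon=\frac{\log(1/\lambda)}{4(h+1)},$$

and let $\delta$ be given by Lemma 5.1. Then $r=e^{-\delta\varepsilon/h}$. Fix $s\ge0$ and a deterministic unit vector $x$. Put $x_k=\Psi(k,s)x$ and $U_k=\|x_k\|^2$, so that $1=U_s\ge U_{s+1}\ge\cdots$.

*Step 1: A weighted estimate.* Apply (6) to the $\mathcal F_k$-measurable vector $x_k$ and take conditional expectations. Since also $U_k-U_{k+h}\ge0$, we obtain

$$\frac1h\,\mathbb E[U_k-U_{k+h}\mid\mathcal F_k]\ge b_kU_k,\qquad b_k=\frac\delta h(\lambda_k-\varepsilon)^+.$$

Define

$$W_k=\frac{U_k+\dots+U_{k+h-1}}h,\qquad Z_k=\exp\Big(\sum_{j=s+1}^kb_j\Big),\qquad Z_s=1.$$

Then $W_k\le U_k$ and $W_k-W_{k+1}=(U_k-U_{k+h})/h$. The weight $Z_k$ is bounded and $\mathcal F_k$-measurable. Hence, for $k>s$,

$$\mathbb E[Z_kW_{k+1}]\le\mathbb E[Z_k(W_k-b_kU_k)]\le\mathbb E[Z_k(1-b_k)W_k]\le\mathbb E[Z_{k-1}W_k],$$

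where the last step uses $1-b_k\le e^{-b_k}$. Iterating, and using $U_{t+h}\le W_{t+1}$ and $W_{s+1}\le1$, we get

$$\mathbb E[Z_tU_{t+h}]\le1,\qquad t>s.\tag{7}$$

*Step 2: The weight is large with high probability.* Let $N=t-s\ge1$, and consider the event

$$B=\Big\{\sum_{k=s+1}^t\lambda_k\le2\varepsilon N\Big\}.$$

Since $0\le\lambda_k\le h/(h+1)$, we have $-\log(1-\lambda_k)\le\lambda_k/(1-\lambda_k)\le(h+1)\lambda_k$. On $B$, therefore,

$$\prod_{k=s+1}^t(1-\lambda_k)\ge e^{-2(h+1)\varepsilon N}=\lambda^{N/2}.$$

By (2) and Markov's inequality, $\mathbb P(B)\le M\lambda^{N/2}\le Mr^N$. Outside $B$, we have $Z_t\ge e^{\delta\varepsilon N/h}=r^{-N}$. So (7) gives

$$\mathbb E\,U_{t+h}\le\mathbb P(B)+r^N\,\mathbb E[Z_tU_{t+h}]\le(M+1)r^N .$$

*Step 3: Conclusion.* Since $U_t\le1$ and $r^h\ge\lambda$, it follows that for all $t\ge s$,

$$\mathbb E\,U_t\le(M+1)r^{t-s-h}\le(M+1)\lambda^{-1}r^{t-s}.$$

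Summing over the $mn$ coordinate vectors $x$ gives $\mathbb E\|\Psi(t,s)\|^2\le mn(M+1)\lambda^{-1}r^{t-s}$. As $\|\Psi\|\le1$, we have

$$\|\Psi\|_{L_p}\le\|\Psi\|_{L_{2p}}\le(\mathbb E\|\Psi\|^2)^{1/(2p)},$$

which proves (3). Finally, the ATC product is $PQ_t\cdots PQ_{s+1}=P\,\Psi(t,s+1)\,Q_{s+1}$, and its norm is at most $\|\Psi(t,s+1)\|$. ∎

### B. Proof of Theorem 4.2

The preceding proof uses $\delta$ only through (6). It therefore suffices to prove the following lemma. As in [3] and [5, Lemma 5.5], we compare the trajectory with its starting point.

**Lemma 5.2:** *We have $g>0$, and (6) holds with $\varepsilon=0$ and $\delta=g\kappa/(16h)$.*

*Proof:* Let $J=\frac1n\mathbf 1\mathbf 1^T\otimes I_m$ be the orthogonal projection onto the consensus vectors, so that $PJ=JP=J$. The equality case of (4) gives $\|P-J\|=\|P(I-J)\|<1$, that is, $g>0$. Moreover,

$$\|Px\|^2=\|Jx\|^2+\|(P-J)(x-Jx)\|^2\le\|x\|^2-g\|x-Jx\|^2.\tag{8}$$

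Relabel time so that $k=0$. Put

$$x_j=\Psi(j,0)x,\qquad d_j=\|x_j-Jx_j\|,\qquad e_j=\|F_j^{1/2}Px_{j-1}\|,\qquad D=\|x\|^2-\|x_h\|^2.$$

Summing (5) and (8) over the window gives $\sum_{j=1}^h(g\,d_{j-1}^2+\kappa e_j^2)\le D$. Thus

$$d_{j-1}\le\sqrt{D/g}\quad(1\le j\le h),\qquad \sum_{j=1}^he_j\le\sqrt{hD/\kappa}.$$

The increment $Jx_j-Jx_{j-1}=-J\Lambda F_jPx_{j-1}$ has norm at most $2e_j$. Writing $Jx=Px_{j-1}+P(Jx-x_{j-1})$, we find

$$\|F_j^{1/2}Jx\|\le e_j+\|x_{j-1}-Jx\|\le e_j+d_{j-1}+2\sum_{l<j}e_l\le\sqrt{D/g}+2\sqrt{hD/\kappa}.$$

Let $q(x)=x^T(I_n\otimes S_0)x$. Then $\sqrt q$ is a seminorm bounded by the Euclidean norm, and $q(Jx)=\frac1{h+1}\sum_{j=1}^h\|F_j^{1/2}Jx\|^2$. Since $g,\kappa\le1$,

$$\sqrt{q(x)}\le d_0+\sqrt{q(Jx)}\le2\sqrt{D/g}+2\sqrt{hD/\kappa}\le4\sqrt{hD/(g\kappa)}.$$

Squaring proves the lemma. ∎

### C. Proof of Corollary 4.1

This is a standard truncation argument (cf. [3]). In this subsection, $T_k$, $\Psi$ and $w_k$ refer to whichever filter is under consideration. We have $\|w_k\|\le\xi_k$ and $\|\Psi\|\le1$. By Theorem 4.1, $\|\Psi(t,s)\|_{L_p}\le C\rho^{2(t-s)}$ for some $C>0$ and $\rho\in(0,1)$. By (1),

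$$\widetilde\Theta_{t+1}=\Psi(t,0)T_0\widetilde\Theta_0+\sum_{s=0}^t\Psi(t,s)w_s .$$

The first term is dominated by $\|\widetilde\Theta_0\|$ and tends to zero in probability, hence in $L_p$. This settles the case $\sigma=0$.

For $\sigma>0$, put $N=t-s$ and split according to whether $\xi_s\le\rho^{-N}$. This gives

$$\|\Psi(t,s)w_s\|_{L_p}\le\min\{\sigma,C\rho^N\}+\frac{\sigma}{\log^\beta(e+\rho^{-N})}.$$

Now sum over $N\ge0$. The second terms contribute $O(\sigma)$, because $\beta>1$. The first terms contribute at most $N_0\sigma+C\sigma/(1-\rho)$, where $N_0$ is the least $N\ge0$ with $\rho^N\le\sigma$. Since $N_0=O(\log(e+\sigma^{-1}))$, both assertions follow. ∎

## VI. Examples

*Example 6.1 (The range of step-sizes):* Let $n=m=h=1$ and $\varphi_k=k+1$. Then $\lambda_k\ge1/4$, so both conditions hold, and $T_k\to1-\mu$. If $\mu\ge2$, then for each $N$,

$$\lim_{s\to\infty}|\Psi(s+N,s)|=(\mu-1)^N\ge1.$$

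Hence exponential stability fails.

*Example 6.2 (Sliding and aligned windows):* Let $n=1$ and $m=h=2$, and let $u,u'$ be orthonormal. Take $\varphi_1,\varphi_2,\dots$ to be the periodic sequence $u,u,u',u',u,u,\dots$. Then $\lambda_k=1/6$ for odd $k$ and $\lambda_k=0$ for even $k$. Condition 4.2 holds, although the sampled sequence $\{\lambda_{kh}\}$ vanishes.

Thus a bound for sliding windows, as supplied by [5, Lemma 5.10], does not directly give a bound for aligned blocks of the same length, as used in [5, Lemma 5.7]. The moving average $W_k$ avoids this passage by using every window. Conversely, the aligned-block condition implies Condition 4.2, with different constants, because the extra factors in (2) are at most one. So Theorem 4.1 covers that formulation too.

## VII. Concluding Remarks

We have derived the stability theorem of Xie and Guo, under its original conditions, from a compactness lemma and a weighted moving average. The proof covers all step-sizes in $(0,2)$, and one further lemma provides an explicit rate. The refined performance estimates and the necessity result in [5, Ths. 4.3–4.6] need additional hypotheses and have not been reproved here. It would be of interest to see whether the same approach shortens the analysis of filters with matrix gains, such as the one in [7].
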